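# An Exchange Proof of Source–Channel Separation for ISAC with Independent Source and State

Claude

*Autonomous unpublished manuscript*

**Abstract.** In integrated sensing and communication (ISAC), one signal both conveys data and probes the channel. We consider a finite-alphabet memoryless model in which the receiver knows the channel state and the transmitter estimates it from feedback. Peng and Wu showed that separate source and channel coding (SSCC) is optimal when the source and the state are independent. We give a short, self-contained proof for every source-to-channel blocklength ratio, including the boundary of the region. Achievability follows from Chebyshev's inequality and the fact that overwriting part of a best code cannot improve it. No random codebook, covering lemma, packing lemma or earlier coding theorem is used. We also give short proofs of their inner and outer bounds for i.i.d. correlated source–state pairs with equal blocklengths.

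## I. Introduction

An ISAC transmitter must choose inputs that serve communication and sensing at once. Information theory describes the resulting conflict through tradeoffs among rate, distortion and input cost.

Kobayashi *et al.* [1] and Ahmadipour *et al.* [2] determined this tradeoff for a message sent over a state-dependent memoryless channel with generalized feedback. Peng and Wu [3] replaced the message by a source with a fidelity criterion. Their main theorem [3, Theorem 1] extends Shannon's separation theorem [4] to ISAC with independent source and state. For correlated pairs, they bounded the performance of joint source–channel coding (JSCC) from both sides.

The achievability proof in [3] rests on the rate–distortion theorem and the packing lemma. One-shot methods [5], [6] treat the source and the channel together. The shortest that we know is the Poisson matching method of Li and Anantharam [6], which still constructs and analyzes a random code. Two questions arise: 1) *Can the theorem be deduced directly from the optimality of a best code?* 2) *Does such an argument also handle correlation between source and state?*

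We answer both affirmatively for the finite-alphabet model of [3].

- For independent source and state, we prove the separation theorem at full strength. Achievability takes one application of an exchange lemma, whose proof is a double count. The exchange is adapted from the analysis of graph labeling [7]–[9].
- For i.i.d. correlated pairs with equal blocklengths, two applications of the same lemma give the inner bounds of [3]. We also prove the outer bound of [3] with an auxiliary variable that needs no cardinality reduction.

The theorems are due to Peng and Wu, and our contribution is their proofs. The complete proof of the main theorem consists of Lemma 2 and Appendices A and B.

*Paper organization and notations:* Sections II and III fix the model and the SSCC benchmark. Section IV contains the results, Section V compares proofs, and Section VI concludes. We write $X^n=(X_1,\dots,X_n)$ and take logarithms to base 2. Conditional pmfs given null events are chosen arbitrarily. Constants in $O(\cdot)$ do not depend on the blocklength.

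## II. System Model

All alphabets are finite. A source $U^k$ is sent through $n$ uses of a memoryless channel $P_{YZ|SX}$ with state $S$, receiver output $Y$ and feedback $Z$. The receiver observes $T_i:=(Y_i,S_i)$. There are two cases.

- **Case 1.** $U^k$ and $S^n$ are independent i.i.d. sequences, and $k/n\to\gamma>0$.
- **Case 2.** $k=n$, and the pairs $(U_i,S_i)$ are i.i.d. with law $P_{US}$.

A code consists of deterministic maps $X_i=x_i(U^k,Z^{i-1})$ and $\hat U^k=\hat u^k(T^n)$, together with a state estimator. The estimate $\hat S^n$ is a function of $(X^n,Z^n)$ in Case 1 and of $(U^n,X^n,Z^n)$ in Case 2. For nonnegative real-valued functions $d_u,d_s,b$, put

$$
\Delta_u=\frac1k\sum_{j=1}^k\mathbb E\,d_u(U_j,\hat U_j),\qquad
\Delta_s=\frac1n\sum_{i=1}^n\mathbb E\,d_s(S_i,\hat S_i),\qquad
\Delta_b=\frac1n\sum_{i=1}^n\mathbb E\,b(X_i).
$$

**Definition 1.** The tuple $(\gamma,D_u,D_s,B)$ is *achievable* if some sequence of codes with $k/n\to\gamma$ has $\limsup\Delta_u\le D_u$, $\limsup\Delta_s\le D_s$ and $\limsup\Delta_b\le B$.

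For $t=(y,s)$, let

$$
W(t,z|u,x)=P_{S|U}(s|u)\,P_{YZ|SX}(y,z|s,x).
$$

We also write $W$ for its marginals and conditionals. In Case 1, $P_S$ replaces $P_{S|U}$, and the source argument is deleted from $W$ and from every function defined through it.

A code induces the law

$$
P(u^k,t^n,z^n)=\prod_{j=1}^kP_U(u_j)\prod_{i=1}^nW\bigl(t_i,z_i\,\big|\,u_i,x_i(u^k,z^{i-1})\bigr).\tag{1}
$$

In particular,

$$
(T_i,Z_i)\sim W(\cdot,\cdot\,|U_i,X_i)\quad\text{given }(U^k,T^{i-1},Z^{i-1}).\tag{2}
$$

## III. SSCC Benchmark

In Case 1, an SSCC scheme compresses the source to one of $N$ indices. It then sends the index, possibly relabeled, using a channel code with vanishing error probability.

### A. Source-Coding Component

With $V$ taking values in the reconstruction alphabet, define

$$
R(D_u)=\min\{I(U;V):\ \mathbb E\,d_u(U,V)\le D_u\},\tag{3}
$$

where the minimum is over $P_{V|U}$.

### B. Channel-Coding Component

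Let $\hat s^*(u,x,z)$ minimize $\sum_sW(s|u,x,z)\,d_s(s,s')$ over $s'$. The sensing cost is

$$
c(u,x)=\sum_{s,z}W(s,z|u,x)\,d_s\bigl(s,\hat s^*(u,x,z)\bigr).
$$

The following observation from [2], [3] turns sensing into a second input cost.

**Lemma 1.** *For any code in either case, $T_1,\dots,T_n$ are independent given $(U^k,X^n,Z^n)$, with laws $W(\cdot\,|U_i,X_i,Z_i)$. Moreover,*

$$
\Delta_s\ge\frac1n\sum_{i=1}^n\mathbb E\,c(U_i,X_i),
$$

*with equality when $\hat S_i=\hat s^*(U_i,X_i,Z_i)$.*

*Proof.* Appendix A gives the argument. ∎

Every code constructed below uses $\hat s^*$. In Case 1, define

$$
C(D_s,B)=\max\{I(X;Y|S):\ \mathbb E\,c(X)\le D_s,\ \mathbb E\,b(X)\le B\},\tag{4}
$$

where the maximum is over $P_X$ and the joint law is $P_XW$. This is $C_{\inf}(D_s,B)$ in [3]. Since $X$ and $S$ are independent, $I(X;Y|S)=I(X;T)$. We use (3) and (4) only as formulas and assume no operational meaning for them.

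## IV. Main Results

### A. Independent Source and State: SSCC Optimality

**Theorem 1** ([3, Theorem 1], with its boundary case). *In Case 1, let $\gamma>0$ and suppose that the constraint sets in (3) and (4) are nonempty.*

1. *If $\gamma R(D_u)\le C(D_s,B)$, then $(\gamma,D_u,D_s,B)$ is achievable, and SSCC achieves it.*
2. *Every achievable $(\gamma,D_u,D_s,B)$ satisfies $\gamma R(D_u)\le C(D_s,B)$.*

Nonemptiness is exactly the restriction that [3] places on $(D_u,D_s,B)$.

*Proof outline.* The converse is the usual data-processing chain. For achievability, call a pair $(v^k,x^n)$ a *label*. The encoder picks a label and transmits its second part. The decoder picks a label and outputs its first part. It suffices that they agree on a label that meets the budgets, which the next lemma ensures. Appendix B contains the details.

Consider the following experiment. An encoder observes $E$ and picks a label $L$. Given $(E,L)$, a fixed conditional law determines the decoder's observation $\Omega$ and whether an event $G$ occurs. The variables $E,L,\Omega$ take finitely many values. Write $\Pr_f$ when $L=f(E)$, and $\Pr_p$ when $L$ is drawn from $p(\cdot|E)$.

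**Lemma 2 (Exchange lemma).** *For any conditional pmfs $p(l|e)$ and $q(l|\omega)$ and any $\lambda>0$, there are deterministic maps $f,g$ such that*

$$
\Pr\nolimits_f\{G,\ g(\Omega)=L\}\ \ge\ \Pr\nolimits_p\{G,\ p(L|E)\le\lambda q(L|\Omega)\}-\lambda.\tag{5}
$$

*Proof.* Let $\mu(e,\omega,l)=\Pr\{E=e\}\Pr\{\Omega=\omega,\,G\mid e,l\}$. The left side of (5) is

$$
J=\sum_{e,\omega}\nu(e,\omega),\qquad \nu(e,\omega)=\mu(e,\omega,f(e))\,\mathbf 1\{f(e)=g(\omega)\}.
$$

Among the finitely many pairs $(f,g)$, choose one that maximizes $J$.

Fix a label $l$ and a threshold $\theta>0$. Overwrite $f(e)$ by $l$ wherever $p(l|e)>\theta$, and overwrite $g(\omega)$ by $l$ wherever $\lambda q(l|\omega)>\theta$. A pair $(e,\omega)$ now contributes $\mu(e,\omega,l)$ if both entries were overwritten, $\nu(e,\omega)$ if neither was, and at least $0$ otherwise. The total cannot have increased, so

$$
\sum_{e,\omega}\mu(e,\omega,l)\,\mathbf 1\bigl\{\theta<\min\{p(l|e),\lambda q(l|\omega)\}\bigr\}
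\le\sum_{e,\omega}\nu(e,\omega)\bigl[\mathbf 1\{\theta<p(l|e)\}+\mathbf 1\{\theta<\lambda q(l|\omega)\}\bigr].
$$

Integrate over $\theta>0$ and sum over $l$. Since $p$ and $q$ each sum to one,

$$
\sum_{e,\omega,l}\mu(e,\omega,l)\min\{p(l|e),\lambda q(l|\omega)\}\le(1+\lambda)J\le J+\lambda .
$$

The terms on the left with $p\le\lambda q$ add up to the probability on the right of (5). ∎

### B. Correlated Source and State: Joint Coding

This subsection concerns Case 2 and is not needed for Theorem 1. A single-letter law with reconstruction $\hat U$ *meets the budgets* if $\mathbb E\,d_u(U,\hat U)\le D_u$, $\mathbb E\,c(U,X)\le D_s$ and $\mathbb E\,b(X)\le B$.

**Theorem 2 (Feedback-assisted achievability** [3, Theorem 3]**).** *In Case 2, suppose that a finite-alphabet law $P_{US}P_{AX|U}P_{YZ|SX}P_{V|UAXZ}$ with $\hat U=\phi(A,V,Y,S)$ meets the budgets, and that*

$$
I(U,X,Z;V|A,Y,S)\le I(A;Y,S)-I(A;U).\tag{6}
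$$

*Then $(1,D_u,D_s,B)$ is achievable.*

*Proof outline.* One label carries a message and $A^m$. A second label, chosen after the feedback arrives, carries $V^m$ and an index to be sent in the next block. Lemma 2 makes each choice deterministic and decodable. Appendix C contains the details.

If $V$ is generated from $U$ alone, the left side of (6) equals $H(V|A,Y,S)-H(V|U)\le I(U;V|S)$. Taking an optimal Wyner–Ziv auxiliary therefore gives the smaller inner bound [3, Theorem 2]. Taking also $A=X$ independent of $U$ turns the right side into $I(X;Y|S)$, the SSCC benchmark rate of [3].

**Theorem 3 (Converse** [3, Theorem 4]**).** *In Case 2, let $(1,D_u,D_s,B)$ be achievable. Then some finite-alphabet law $P_{US}P_{X|U}P_{YZ|SX}P_{\bar V|UXZ}$, with $\hat U$ a function of $(\bar V,Y,S)$, meets the budgets and satisfies*

$$
I(U;\bar V|Y,S)\le I(X;Y|U,S),\qquad I(U,Z;\bar V|Y,S)\le I(X;Y,Z|U,S).\tag{7}
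$$

*Proof outline.* Let $\bar V$ be the decoder's rule for mapping the current observation to the current reconstruction. Its alphabet does not grow with $n$, and one entropy calculation gives both inequalities. Appendix D contains the details.

## V. Comparison with Earlier Proofs

*The proof in [3].* It imports the rate–distortion theorem, the packing lemma, and convexity and continuity properties of $R$ and $C$. It then selects a codebook, diagonalizes, and treats the boundary separately. Here, achievability needs only Lemma 2 and Chebyshev's inequality, and one choice of $k$ covers all $\gamma$ and the boundary. Our converse is the classical one, arranged so that no regularity of $R$ or $C$ is needed.

*Poisson matching [6].* Our pair labels and the choices of $p$ and $q$ follow the JSCC, Gelfand–Pinsker and Wyner–Ziv arguments of Li and Anantharam. Inequality (5) also follows from their lemma, which is sharper and holds on general alphabets. The simplification lies in the proof. Their route constructs a Poisson process (an exponential race, for finite alphabets), bounds the probability that two minimizers differ, conditions on the channel, and fixes a realization. The comparison in Lemma 2 replaces all four steps.

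*Extremal arguments.* Feinstein's maximal codes [10] and the greedy codes of Barman and Fawzi [11] also avoid random codebooks. They address channel coding, so a lossy source would still need its own covering argument.

Our overwrite is the expansion move of Boykov, Veksler and Zabih [7], with the threshold rule of Kleinberg and Tardos [8]. Lang, Sontag and Vijayaraghavan [9] used such thresholded moves to study local optima in graph labeling. We damp the move on the decoder's side by $\lambda$, which turns the factor $2$ familiar from graph labeling into $1+\lambda$. We know of no earlier source–channel coding proof by this argument.

## VI. Conclusion

For finite-alphabet memoryless ISAC with independent source and state, separation follows from data processing and one exchange inequality for a best code. The same inequality gives the known inner bounds for i.i.d. correlated pairs with equal blocklengths. We have not narrowed the gap between the inner and outer bounds in that case.

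## Appendix A: Optimal State Estimation

*Proof of Lemma 1.* Fixing $(u^k,z^n)$ fixes $x^n$. The law (1) is then proportional to $\prod_iW(t_i,z_i|u_i,x_i)$, and normalizing each factor in $t_i$ gives the first claim.

Any admissible $\hat S_i$ is constant under this conditioning, so its conditional distortion is at least that of $\hat s^*(u_i,x_i,z_i)$. By (2), the expected distortion of the latter estimate is $\mathbb E\,c(U_i,X_i)$. In Case 1, $\hat s^*$ has no source argument, so it is admissible in both cases. ∎

## Appendix B: Proof of Theorem 1

Write $R=R(D_u)$ and $C=C(D_s,B)$.

**1) Converse.** Given a code, let $(U,V)$ be $(U_j,\hat U_j)$ at an independent uniform position $j$. Likewise, let $(X,T)$ be $(X_i,T_i)$ at an independent uniform position $i$. By (2), $T\sim W(\cdot|X)$ given $X$. The chain rule and the fact that conditioning reduces entropy give

$$
H(U^k|\hat U^k)\le kH(U|V),\qquad H(T^n)\le nH(T),
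$$

$$
H(T^n|U^k)\ge\sum_iH(T_i|U^k,T^{i-1},Z^{i-1})=nH(T|X).
$$

Hence

$$
kI(U;V)\le I(U^k;\hat U^k)\le I(U^k;T^n)\le nI(X;T).
$$

Also $\mathbb E\,d_u(U,V)=\Delta_u$ and $\mathbb E\,b(X)=\Delta_b$, while $\mathbb E\,c(X)\le\Delta_s$ by Lemma 1.

Along an achieving sequence of codes, pass to a subsequence on which $P_{UV}$ and $P_X$ converge. The limits are feasible in (3) and (4). By continuity of mutual information, they satisfy $\gamma R\le\gamma I(U;V)\le I(X;T)\le C$.

**2) Achievability.** Let $P_{V|U}$ and $P_X$ attain (3) and (4).

If $R=0$, then $V$ is independent of $U$, so some constant reconstruction meets $D_u$. Send a fixed input sequence whose empirical distribution tends to $P_X$. This is SSCC with one index.

Now let $R>0$. For large $n$, set $k=\lfloor\gamma n-n^{2/3}\rfloor$. Then $k/n\to\gamma$, and $\gamma R\le C$ gives $nC-kR\ge Rn^{2/3}$. Apply Lemma 2 with

$$
E=U^k,\qquad L=(V^k,X^n),\qquad \Omega=T^n,\qquad\lambda=1/n,
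$$

$$
p=\prod_jP_{V|U}(v_j|u_j)\prod_iP_X(x_i),\qquad
q=\prod_jP_V(v_j)\prod_iP_{X|T}(x_i|t_i),
$$

where $T^n$ is the channel's response to $X^n$. Let $G$ be the event that the empirical averages of $d_u(U_j,V_j)$, $c(X_i)$ and $b(X_i)$ exceed $D_u$, $D_s$ and $B$, respectively, by at most $n^{-1/3}$.

Under $\Pr_p$, all the pairs $(U_j,V_j)$ and $(X_i,T_i)$ are independent. Each of the three averages has mean within its budget and variance $O(1/n)$. Moreover,

$$
\log\frac qp=\sum_{i=1}^n\log\frac{P_{X|T}(X_i|T_i)}{P_X(X_i)}-\sum_{j=1}^k\log\frac{P_{V|U}(V_j|U_j)}{P_V(V_j)}\tag{8}
$$

has mean $nC-kR\ge Rn^{2/3}$ and variance $O(n)$. Chebyshev's inequality gives

$$
\Pr\nolimits_p\{G,\ \log(q/p)\ge\log n\}=1-O(n^{-1/3}).
$$

Take $f,g$ from Lemma 2. Transmit the input part of $f(U^k)$ and output the reconstruction part of $g(T^n)$. With probability $1-O(n^{-1/3})$, the labels agree and $G$ holds. Since $d_u,c,b$ are bounded, this and Lemma 1 show that $\Delta_u,\Delta_s,\Delta_b$ exceed their budgets by at most $O(n^{-1/3})$. The tuple is therefore achievable.

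**3) Separate codes suffice.** For $R>0$, put $N=\lceil2^{(kR+nC)/2}\rceil$. Both $\log N-kR$ and $nC-\log N$ are at least $\frac12Rn^{2/3}-1$, so part 2 can be run on each side alone.

- Replace the channel by one use of a noiseless channel on $\mathbb Z_N$ with uniform input, and keep only the $d_u$ condition in $G$. The first sum in (8) becomes $\log N$. We obtain a source code with $N$ indices and distortion at most $D_u+o(1)$.
- Replace the source by one uniform symbol $U\in\mathbb Z_N$ with test channel $V=U$, and replace the $d_u$ condition by $V=U$. The second sum in (8) becomes $\log N$. We obtain a channel code for which a decoding error or a violation of either cost condition has probability $o(1)$.

Adding a uniform shift modulo $N$ makes the source index uniform. Hence some fixed shift keeps the last probability $o(1)$ when the two codes are concatenated. Boundedness again gives all three constraints. ∎

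## Appendix C: Proof of Theorem 2

The block structure and the degenerate case follow [3]. Let $I_0$ be the value of $I(X;Y|S)$ for uniform $X$ independent of $(U,S)$. Assume first that $I_0>0$.

### A. One Block

Let $h=\lceil m^{2/3}\rceil$, and define a product law $P$ on $m$ letters. The first $m-h$ letters follow the law in the theorem. In the last $h$ letters, $A=X$ is uniform and independent of $(U,S)$, and $V$ is constant. Put $F=(U^m,A^m,X^m,Z^m)$ and

$$
\alpha=\log\frac{P(A^m|T^m)}{P(A^m|U^m)},\qquad
\beta=\log\frac{P(V^m|F)}{P(V^m|A^m,T^m)}.
$$

Both have variance $O(m)$, and

$$
\mathbb E\alpha=(m-h)[I(A;T)-I(A;U)]+hI_0,\qquad
\mathbb E\beta=(m-h)I(U,X,Z;V|A,T).
$$

By (6), $\mathbb E\alpha-\mathbb E\beta\ge hI_0$. Set $N=\lceil2^{(\mathbb E\alpha+\mathbb E\beta)/2}\rceil$. By Chebyshev's inequality, the following hold with probability $1-O(m^{-1/3})$:

(a) $\beta+\log m\le\log N\le\alpha-\log m$.

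(b) Over the first $m-h$ letters, the averages of $d_u(U_i,\phi(A_i,V_i,T_i))$, $c(U_i,X_i)$ and $b(X_i)$ exceed their budgets by at most $m^{-1/3}$.

Give the encoder an independent uniform message $M\in\mathbb Z_N$. It picks two labels as follows, where $\delta$ denotes a point mass and $\pi$ is uniform on $\mathbb Z_N$.

| Label | $E$ | $\Omega$ | $p$ | $q$ |
|---|---|---|---|---|
| $L_1=(M_1,A^m)$ | $(M,U^m)$ | $T^m$ | $\delta_M\times P(a^m\mid U^m)$ | $\pi\times P(a^m\mid T^m)$ |
| $L_2=(M_2,V^m)$ | $F$ | $(M_2,A^m,T^m)$ | $\pi\times P(v^m\mid F)$ | $\delta_{M_2}\times P(v^m\mid A^m,T^m)$ |

Between the two choices, it draws $X^m$ from $P(\cdot|U^m,A^m)$ using a private seed and transmits it. Let $G$ be the event that (b) holds and $M_1=M$. When the labels are drawn from $p_1$ and $p_2$, the sequences have law $P$, and (a) says that $p_1\le q_1/m$ and $p_2\le q_2/m$.

Apply Lemma 2 twice with $\lambda=1/m$.

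1. Apply it to $L_1$ with the event $G\cap\{p_2\le q_2/m\}$, leaving $L_2$ drawn from $p_2$. This gives $f_1,g_1$.
2. With $f_1$ fixed, apply it to $L_2$ with the event $G\cap\{g_1(T^m)=L_1\}$. Here the remaining variables follow their conditional law given $F$, whichever label is picked. This gives $f_2,g_2$.

Each application loses at most $1/m$. Thus, with probability $1-O(m^{-1/3})$, $G$ holds and $g_1,g_2$ both return the correct labels.

### B. Chaining the Blocks

Use $r=\lfloor n/m\rfloor$ blocks of length $m=\lfloor n/\log n\rfloor$, with independent seeds. The message of each block is the preceding block's $M_2$ (zero for the first block) plus a fresh uniform shift known to both terminals. It is therefore uniform and independent of the current source, state and noise. All blocks succeed with probability $1-O(rm^{-1/3})\to1$.

On success, $g_1$ recovers every $M$ and $A^m$, and hence $M_2$ for every block but the last. Then $g_2$ recovers the corresponding $V^m$, and the receiver applies $\phi$. The last block, the final $h$ letters of each block and the unused positions total $o(n)$ letters.

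Fix the shifts and seeds at values for which the success probability is at least its average. The resulting code is deterministic and uses feedback only from earlier blocks. It meets Definition 1 by (b), boundedness and Lemma 1.

### C. The Degenerate Case

If $I_0=0$, then $P_{Y|SX}(y|s,x)$ does not depend on $x$ whenever $P_S(s)>0$. Thus $I(U,A;Y|S)=0$. Since $A-U-S$ is a Markov chain, the right side of (6) equals $-I(A;U|S)$.

Both sides of (6) must then vanish, and the chain rule gives $I(U;A,Y,V|S)=0$. So some function of $S$ alone meets $D_u$. To meet $D_s$ and $B$, write $P_{X|U}$ as a mixture of deterministic maps, and use these maps in proportions tending to their weights. ∎

## Appendix D: Proof of Theorem 3

Given a code, let $\bar V_i$ be the random function

$$
t\mapsto\hat u_i(T^{i-1},t,T_{i+1}^n).
$$

Function-valued auxiliaries go back to Shannon [12]. Here $\bar V_i$ lies in the fixed finite set $\hat{\mathcal U}^{\mathcal Y\times\mathcal S}$, and $\hat U_i=\bar V_i(T_i)$. Since $\bar V_i$ depends only on $(T_j)_{j\ne i}$, Lemma 1 shows that $T_i\sim W(\cdot|U_i,X_i,Z_i)$ given $(U_i,X_i,Z_i,\bar V_i)$.

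Let $(U,X,T,Z,\bar V)$ be these variables at an independent uniform position. The preceding fact and (2) give the required factorization. With $\hat U=\bar V(T)$, the three single-letter costs are at most $\Delta_u,\Delta_s,\Delta_b$.

Take either $K_i=Z_i$ for all $i$ or $K_i$ constant for all $i$, and define $K$ accordingly. Since $(\bar V_i,T_i)$ is a function of $T^n$,

$$
\begin{aligned}
nH(U,K|\bar V,T)&\ge\sum_iH(U_i,K_i|T^n)\ge H(U^n,K^n|T^n)\\
&=H(U^n)+H(T^n,K^n|U^n)-H(T^n)\\
&\ge n\,[H(U)+H(T,K|U,X)-H(T)].
\end{aligned}
$$

The last step uses (2) as in part 1 of Appendix B. Divide by $n$ and subtract from $H(U,K|T)=H(U)+H(T,K|U)-H(T)$. Because $I(X;S|U)=0$, this gives

$$
I(U,K;\bar V|T)\le I(X;T,K|U)=I(X;Y,K|U,S).
$$

The two choices of $K$ give (7). Finally, along an achieving sequence of codes, pass to a subsequence on which $P_{X|U}$ and $P_{\bar V|UXZ}$ converge. The limit satisfies (7) and meets the budgets. ∎
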